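# Probabilistic Cuts to Any Accuracy: Envelopes with the Optimal Number of Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected volume-normalized cut of a random clustering is a nonnegative combination of inverse moments of weighted Bernoulli sums. Ghriss (2025) bounds these moments by a product of hypergeometric functions of a few bin averages. That bound can be too large by a factor of order $R$, the ratio of the largest to the smallest vertex size, however the bins are chosen. We give an explicit smooth upper bound that is always within a factor $1+\varepsilon$ of the true value. It reads the assignments through
$$(1+o(1))\,\pi^{-2}\log(1/\varepsilon)\,\log\big(R\log(1/\varepsilon)\big)$$
sums over the vertices, whatever the size of the graph. For every $R\ge2$ we prove that this number is optimal as $\varepsilon\to0$, including the constant $\pi^{-2}$, among all continuous statistics. For equal sizes the optimal number is $\Theta(\log(1/\varepsilon))$.

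## 1 Introduction

Normalized Cut (Shi and Malik, 2000) divides the boundary of each cluster by its volume. To optimize it by gradient descent, one can assign vertices to clusters at random and minimize the expected cut. Ghriss and Monteleoni (2025) did this for the ratio cut, and Ghriss (2025) extended the method to arbitrary vertex sizes. The random volume in the denominator is the main difficulty. Both papers handle it with an upper bound, or *envelope*, that depends on the assignment probabilities only through a few sums.

These envelopes come with no guarantee on their relative error. We ask how many sums are needed for such a guarantee, and we answer the question to leading order.

Our contributions are:

- **A tight envelope.** For any sizes and any $\varepsilon$, we construct an envelope within a factor $1+\varepsilon$ of the truth. The number of statistics does not depend on the number of vertices. For $R=100$, 25 statistics guarantee 1% accuracy.
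- **A matching lower bound.** No choice of continuous statistics, combined by any formula, needs asymptotically fewer.
- **A sharper hypergeometric bound.** Using only the mean and variance of the volume, we strictly improve the hypergeometric bound of Ghriss (2025) whenever that bound is not already exact.
- **An objective for the whole graph.** It lies within a factor $1+\varepsilon$ of the expected cut at every assignment. Its value and gradient are computable in nearly linear time.

## 2 Preliminaries

Let $W$ be a symmetric nonnegative $n\times n$ adjacency matrix with zero diagonal. Vertex $i$ has size $s_i$, scaled so that $1\le s_i\le R$. The ratio cut has equal sizes, and the normalized cut has sizes proportional to the degrees. A cluster $A$ costs
$$\frac{\sum_{i\in A,\,j\notin A}W_{ij}}{\sum_{i\in A}s_i},$$
and an empty cluster costs zero. Throughout, $0<\varepsilon\le1/2$ and $L=\log(1/\varepsilon)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

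### 2.1 Probabilistic Relaxation

Each vertex $i$ independently joins cluster $\ell\in\{1,\dots,k\}$ with probability $P_{i\ell}$. Half the expected total cost is
$$\operatorname{GraphCut}(P)=\frac12\sum_{\ell}\sum_{i\ne j}W_{ij}P_{i\ell}(1-P_{j\ell})\,\mathcal I\big(s_i,(P_{u\ell})_{u\ne i,j},(s_u)_{u\ne i,j}\big).\tag{1}$$
Here, for independent $r_i\sim\mathrm{Bernoulli}(\alpha_i)$,
$$\mathcal I(q,\alpha,\beta)=\mathbb E\frac1{q+X},\qquad X=\sum_{i=1}^m\beta_ir_i.$$
Write $\mu=\mathbb EX$ and $\sigma^2=\operatorname{Var}X$. Since $1/x=\int_0^\infty e^{-xt}dt$,
$$\mathcal I=\int_0^\infty e^{-qt-\psi(t)}dt,\qquad \psi(t)=\sum_if_{\alpha_i}(\beta_it),\qquad f_a(z)=-\log(1-a+ae^{-z}).\tag{2}$$
We will use Jensen's inequality $\mathcal I\ge1/(q+\mu)$ and the formula
$$f_a'(z)=\frac{a}{1+(1-a)(e^z-1)}.\tag{3}$$
For real $m>0$, Euler's integral gives
$$\mathcal H_b(q;a,m):=\frac1q\,{}_2F_1\Big(-m,1;\frac qb+1;a\Big)=\int_0^\infty e^{-qt}(1-a+ae^{-bt})^m\,dt.$$

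The bounds to be improved are the following.

**Proposition 1 (Ghriss, 2025, Theorems 1 and 2).** *Let $q>0$. If all $\beta_i=b$, then $\mathcal I\le\mathcal H_b(q;\bar\alpha,m)$, where $\bar\alpha$ is the average of the $\alpha_i$. In general, split the indices into $d$ bins. Suppose bin $j$ has $m_j$ elements, average probability $\bar\alpha_j$, and sizes at least $b_j>0$. Then*
$$\mathcal I\le\prod_{j=1}^d\mathcal H_{b_j}(q;\bar\alpha_j,m)^{m_j/m}.\tag{4}$$

## 3 Proposed Method

The bound (4) sees $\alpha$ through $d$ sums. The next definition allows any statistics in their place.

**Definition 1 (Tight summary).** Fix $\beta$. A *summary of dimension $D$* is a continuous map $S:[0,1]^m\to\mathbb R^D$. It is *additive* if $S(\alpha)=\sum_i\phi_i(\alpha_i)$. It is *$\varepsilon$-tight at $q$* if some function $E_q$ satisfies
$$\mathcal I(q,\alpha,\beta)\le E_q(S(\alpha))\le(1+\varepsilon)\,\mathcal I(q,\alpha,\beta)\qquad\text{for all }\alpha\in[0,1]^m.$$
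Let $D(R,\varepsilon)$ be the least $D$ such that, for every $m$, every $\beta\in[1,R]^m$ has an additive summary of dimension $D$ that is $\varepsilon$-tight at all $q\ge1$.

Both $S$ and $E_q$ may depend on $\beta$, and $E_q$ need not be continuous. Some regularity of $S$ is necessary, since a discontinuous map can encode all of $\alpha$ in one real number.

**Theorem 1 (Optimal envelope size).** *As $\varepsilon\to0$, uniformly in $R\ge2$,*
$$D(R,\varepsilon)=\Big(1+O\Big(\frac{\log\log L}{\log L}\Big)\Big)\frac{L\log(RL)}{\pi^2}.$$
*For equal sizes, $D(1,\varepsilon)=\Theta(L)$.*

Theorem 1 combines Theorems 3 and 4 with Proposition 3 below. We begin with what two statistics can do.

**Theorem 2 (Variance-matched hypergeometric bound).** *Let $q>0$, $\mu>0$ and $b\ge\max_i\beta_i$. Put*
$$\alpha_*=1-\frac{\sigma^2}{b\mu},\qquad m_*=\frac{\mu}{b\alpha_*}.$$
*Then $\mathcal I\le\mathcal H_b(q;\alpha_*,m_*)$, with equality for every $\alpha\in\{0,1\}^m$. If all $\beta_i=b$, then*
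$$\mathcal H_b(q;\alpha_*,m_*)\le\mathcal H_b(q;\bar\alpha,m),$$
*and this inequality is strict unless all $\alpha_i$ are equal.*

The proof is in Appendix A.1.

### 3.1 The Gap of the Binned Bound

Adding bins does not make (4) accurate, even at hard assignments.

**Proposition 2.** *Let $\beta\in[1,R]^m$ with $\beta_1=R$ and $1+mR\le4^m$. Take $\alpha=(1,0,\dots,0)$ and $q=1$. Then $\mathcal I=1/(1+R)$, while the right side of (4) is at least $1/4$ for every choice of bins.*

*Proof.* Bins that do not contain index 1 contribute the factor 1. Suppose the remaining bin has $m_1$ elements. If $m_1\ge2$, then $\mathcal H_{b_1}(1;1/m_1,m)\ge(1-1/m_1)^m$, so its factor is at least $(1-1/m_1)^{m_1}\ge1/4$. If $m_1=1$, its factor is $(1+mb_1)^{-1/m}\ge1/4$. ∎

### 3.2 Heterogeneous Degrees

We discretize (2) on a geometric grid. Below $t=1/(5R)$, a few cumulants of $X$ describe $\psi$ at all grid points at once. This removes the dependence on $m$.

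Set
$$\eta=\frac\varepsilon{10},\qquad \Lambda=\log\frac1\eta,\qquad h=\frac{\pi^2}{\Lambda+\log\Lambda+2},\qquad t_\nu=\frac{e^{\nu h}}{5R}\quad(\nu\in\mathbb Z),$$
$$N=\Big\lceil\frac{\log(5R\Lambda)}h\Big\rceil,\qquad J=\Big\lceil\log_2\frac{64}\eta\Big\rceil.$$
The cumulants of $X$ are $\kappa_r=\sum_i\beta_i^rc_r(\alpha_i)$, where $c_1(a)=a$ and $c_{r+1}(a)=a(1-a)c_r'(a)$. Our additive summary is
$$S=\big(\kappa_1,\dots,\kappa_J,\ \psi(t_1),\dots,\psi(t_N)\big).$$
From it we form
$$\tilde\psi(t)=\sum_{r=1}^J\frac{(-1)^{r-1}\kappa_rt^r}{r!}-2^{-J}\kappa_1t,\qquad 
\Psi_\nu=\begin{cases}\tilde\psi(t_\nu),&\nu\le0,\\ \psi(t_\nu),&1\le\nu\le N.\end{cases}$$

**Theorem 3 (Tight envelope).** *Let $q\ge1$, $\beta\in(0,R]^m$ and $\alpha\in[0,1]^m$. Let $\nu_0$ be $-\infty$, or any integer with $t_{\nu_0}(q+\sum_i\beta_i)\le\eta$. Then*
$$\mathcal E(q;S):=\frac h{1-3\eta}\sum_{\nu=\nu_0}^Nt_\nu\,e^{-qt_\nu-\Psi_\nu}$$
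*satisfies*
$$\mathcal I(q,\alpha,\beta)\le\mathcal E(q;S)\le(1+\varepsilon)\,\mathcal I(q,\alpha,\beta).$$
*The dimension of $S$ is $J+N\le(1+O(1/\log L))\,\pi^{-2}L\log(RL)$ as $\varepsilon\to0$, uniformly in $R\ge1$.*

See Appendix A.2. Any $q>0$ is covered by rescaling. For $\varepsilon=0.01$ the dimension is $25$ when $R=100$ and $36$ when $R=10^6$. On the example of Proposition 2, the envelope is smaller than (4) by a factor of at least $(1+R)/(4+4\varepsilon)$.

### 3.3 Optimality

The lower bound holds under weaker requirements than those defining $D(R,\varepsilon)$.

**Theorem 4 (Lower bound).** *Let $R\ge2$, and let $\varepsilon$ be smaller than an absolute constant. Assume that one of the following holds for all $m$:*

*(a) every $\beta\in[1,R]^m$ has a summary of dimension $D$, additive or not, that is $\varepsilon$-tight at all $q\ge1$;*

*(b) every $\beta\in[1,R]^m$ has an additive summary of dimension $D$ that is $\varepsilon$-tight at $q=1$.*

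*Then*
$$D\ge\Big(1-C\frac{\log\log L}{\log L}\Big)\frac{L\log(RL)}{\pi^2}.$$

The proof (Appendices A.3 and A.4) places about $L/\pi^2$ free parameters in each unit of logarithmic size. The Borsuk–Ulam theorem gives two opposite parameter vectors with the same summary, and a positivity argument shows that their inverse moments differ.

The factor $\log(RL)$ appears, rather than $\log R$, because a suitable block of vertices of size $b$ can imitate a perturbation at size $kb$ for every $k$ up to $L/\log^2L$. With equal sizes these multiples are only the integers, and fewer statistics suffice.

**Proposition 3 (Equal sizes).** *As $\varepsilon\to0$, $D(1,\varepsilon)=\Theta(L)$.*

The proof is in Appendix A.5. Thus sizes that vary by a factor of two already need more statistics than the ratio cut, by a factor of order $\log L$.

### 3.4 Optimization Objective

Let $V=\sum_is_i$, and let $\nu_0$ be the largest integer with $t_{\nu_0}\le\eta/V$. Let $S_\ell=\sum_u\phi_u(P_{u\ell})$ be the summary of column $\ell$, with sizes $s$. Additivity lets us remove the two endpoints of an edge by subtraction:
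$$U(P)=\frac12\sum_\ell\sum_{i\ne j}W_{ij}P_{i\ell}(1-P_{j\ell})\,\mathcal E\big(s_i;\,S_\ell-\phi_i(P_{i\ell})-\phi_j(P_{j\ell})\big).$$

**Corollary 1.** *The function $U$ is smooth, and for every $P$,*
$$\operatorname{GraphCut}(P)\le U(P)\le(1+\varepsilon)\operatorname{GraphCut}(P).$$

*Proof.* Apply Theorem 3 to each term of (1). Smoothness holds because the sum over $\nu$ is finite and $f_a(z)$ is smooth in $a\in[0,1]$. ∎

**Time complexity.** There are $T=O(L\log(V/\varepsilon))$ grid points. The value and gradient of $U$ take $O\big(kT(\operatorname{nnz}(W)+nL)\big)$ arithmetic operations, exponentials and logarithms (Appendix B).

## 4 Related Work

**Probabilistic cuts.** The closest work is Ghriss (2025), whose setting we use. For the ratio cut, Ghriss and Monteleoni (2025) also evaluate $\mathcal I$ exactly by Gauss quadrature with $\lfloor m/2\rfloor+1$ nodes. The integral representation of inverse moments goes back to Chao and Strawderman (1972).

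**Binomial comparison.** The equal-size bound in Proposition 1 is a case of the comparison of Hoeffding (1956). Matching a binomial law to two moments is standard in distributional approximation (Barbour, Holst and Janson, 1992). Theorem 2 shows that the matched law gives a one-sided bound, for unequal weights and with no rounding of $m_*$. Daskalakis and Papadimitriou (2015) show that few power sums control an unweighted Bernoulli sum in total variation. That guarantee is additive, whereas ours is relative.

**Exponential sums.** The geometric trapezoidal rule for $1/x$ and its error analysis are known (Beylkin and Monzón, 2010; Sachdeva and Vishnoi, 2013; McLean, 2018). Lemma 1 restates them with explicit constants. McLean's Theorem 5 approximates $1/x$ on an interval with endpoint ratio $\rho$ to relative error $\varepsilon$ using $O(L\log(\rho L))$ exponentials. Applied to $q+X$ with $q\le R$, it gives $O(L\log(mRL))$ statistics. This is the best bound we know how to extract from earlier work. Theorem 3 removes its dependence on $m$, and Theorem 4 shows that the result is optimal even among methods unrelated to quadrature.

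**Dimension lower bounds.** The use of the Borsuk–Ulam theorem against continuous encodings is classical (DeVore, Howard and Micchelli, 1989), and Lemma 4 is a form of a standard device from the theory of widths. Wagstaff et al. (2022) and Syed, Nambiar and Siegel (2026) bound the dimension that additive summaries need in order to be universal for symmetric functions. Here the target function is fixed, and the question is the dependence on accuracy. The exponential decay of the Laplace transform's Mellin multiplier, which produces our constant, was analysed by McWhirter and Pike (1978).

## 5 Conclusion

The inverse moments behind probabilistic graph cuts admit smooth envelopes of any prescribed relative accuracy. For $R\ge2$, the number of statistics required is asymptotic to $\pi^{-2}L\log(RL)$, and an explicit formula attains it.

**Future directions.** The leading constant for equal sizes remains open, as does the transition as $R\downarrow1$. It would also be useful to have relative-error guarantees when $S$ is estimated from minibatches.

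**Limitations.** Assignments are assumed independent. The lower bound concerns $\mathcal I$, is worst-case over $m$, and is asymptotic in $\varepsilon$. A full gradient costs logarithmic factors more than one pass over the edges per cluster. Since $U$ tracks the expected cut, it still needs a balance term to prevent collapse into one cluster. We report no experiments and do not analyse rounding errors.

# Appendices

## A Proofs

In this appendix $k$ is an ordinary integer index, unrelated to the number of clusters.

### A.1 Variance-Matched Bound: Proof of Theorem 2

Since $0\le\sigma^2<b\mu$, we have $\alpha_*\in(0,1]$. Convexity gives $e^{\beta_it}-1\le(\beta_i/b)(e^{bt}-1)$. By (3), and then Jensen's inequality with weights $\alpha_i\beta_i/\mu$,
$$\psi'(t)\ge\sum_i\frac{\alpha_i\beta_i}{1+(1-\alpha_i)(\beta_i/b)(e^{bt}-1)}\ge\frac{\mu}{1+(1-\alpha_*)(e^{bt}-1)}.\tag{5}$$
The last expression is the derivative of $m_*f_{\alpha_*}(bt)$. Integrating from $0$ gives $\psi(t)\ge m_*f_{\alpha_*}(bt)$, and (2) yields the bound. If $\alpha\in\{0,1\}^m$, then $\alpha_*=1$ and both sides equal $1/(q+\mu)$.

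If all sizes equal $b$, then $\alpha_*=\sum_i\alpha_i^2/\sum_i\alpha_i\ge\bar\alpha$, with equality only for constant $\alpha$. For $t>0$, the last expression in (5) is strictly increasing in $\alpha_*$. Replacing $\alpha_*$ by $\bar\alpha$ turns it into the derivative of $mf_{\bar\alpha}(bt)$. This proves the comparison. ∎

### A.2 Tight Envelope: Proof of Theorem 3

**Lemma 1 (Trapezoidal rule).** *For $x>0$,*
$$\Big|x\sum_{\nu\in\mathbb Z}ht_\nu e^{-xt_\nu}-1\Big|\le\eta.$$
*For $x\ge1$, $\sum_{\nu>N}ht_\nu e^{-xt_\nu}\le\eta/x$.*

*Proof.* The Schwartz function $v\mapsto e^{v-e^v}$ has Fourier transform $\Gamma(1-i\omega)$. By Poisson summation, the first error is at most $2\sum_{j\ge1}|\Gamma(1+2\pi ij/h)|$. Put $b=\pi^2/h$, so that $2\le b\le3\Lambda$. Since $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$, the error is at most
$$2\sum_{j\ge1}\sqrt{\frac{2jb}{\sinh2jb}}\le6\sqrt b\,e^{-b}\le\frac{6\sqrt{3\Lambda}}{e^2\Lambda}\,\eta\le\eta.$$

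For the tail, $te^{-xt}$ decreases on $t\ge1/x$, and $t_N\ge\Lambda>1$. Comparison with an integral in the variable $\log t$ bounds the tail by $\int_{t_N}^\infty e^{-xt}dt\le\eta/x$. ∎

**Lemma 2 (Cumulant truncation).** *For $0\le t\le1/(5R)$,*
$$0\le e^{-\tilde\psi(t)}-e^{-\psi(t)}\le6\cdot2^{-J}e^{-\mu t/8}.$$

*Proof.* On the complex disk $|z|\le2/5$ we have $|e^z-1|<1/2$. By (3), $f_a'$ is analytic there and $|f_a'-a|\le a$. Cauchy's estimate bounds its $j$th Taylor coefficient by $a(5/2)^j$ for $j\ge1$. Hence, for $0\le z\le1/5$ and $r\ge1$, the degree-$r$ Taylor polynomial of $f_a$ has error at most
$$az\sum_{j\ge r}\frac{2^{-j}}{j+1}\le2^{-r}az.$$

Sum this over the indices $i$, with $a=\alpha_i$ and $z=\beta_it$. The case $r=1$ gives $\psi(t)\ge\mu t/2$. The case $r=J$ gives
$$0\le\psi(t)-\tilde\psi(t)\le2^{1-J}\mu t.$$
As $J\ge3$, it follows that $\tilde\psi(t)\ge\mu t/4$. Therefore
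$$0\le e^{-\tilde\psi}-e^{-\psi}\le(\psi-\tilde\psi)e^{-\tilde\psi}\le2^{1-J}\mu t\,e^{-\mu t/4}.$$
Finally, $xe^{-x/8}\le8/e<3$. ∎

*Proof of Theorem 3.* Apply Lemma 1 with $x=q+X\ge1$ and take expectations. If $\nu_0$ is finite, the terms with $\nu<\nu_0$ contribute at most
$$\sum_{\nu<\nu_0}ht_\nu=\frac{h\,t_{\nu_0}}{e^h-1}\le t_{\nu_0}\le\eta\,\mathcal I.$$
Thus
$$(1-3\eta)\,\mathcal I\le\sum_{\nu=\nu_0}^Nht_\nu e^{-qt_\nu-\psi(t_\nu)}\le(1+\eta)\,\mathcal I.$$
By Lemma 2, replacing $\psi(t_\nu)$ with $\Psi_\nu$ increases this sum by a nonnegative amount. By Lemma 1 and Jensen's inequality, that amount is at most
$$6\cdot2^{-J}\sum_{\nu\in\mathbb Z}ht_\nu e^{-(q+\mu/8)t_\nu}\le\frac{48(1+\eta)2^{-J}}{q+\mu}\le\eta\,\mathcal I.$$
Consequently
$$1\le\frac{\mathcal E}{\mathcal I}\le\frac{1+2\eta}{1-3\eta}\le1+\varepsilon.$$
The dimension bound follows from $J=O(L)$, $\pi^2/h=L+O(\log L)$ and $\log(5R\Lambda)=\log(RL)+O(1)$. ∎

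### A.3 Three Lemmas for the Lower Bound

**Lemma 3 (Padding).** *Under either hypothesis of Theorem 4, every $\beta\in[1,R]^m$ has a summary $S$ of dimension $D$ such that $S(\alpha)=S(\alpha')$ implies*
$$\big|\log\mathcal I(q,\alpha,\beta)-\log\mathcal I(q,\alpha',\beta)\big|\le2\varepsilon\qquad\text{for all }q\ge2.$$

*Proof.* Under (a) this is immediate, so assume (b). Put $Q=\sum_i\beta_i/\varepsilon$. For $q\ge Q$, both moments lie between $1/((1+\varepsilon)q)$ and $1/q$.

Append to $\beta$ a further $\lceil Q\rceil$ sizes equal to 1, together with a grid of sizes in $[1,2]$ that includes both endpoints and has spacing at most $\varepsilon$. For each $q\in[2,Q]$, some subset of the appended sizes has a total $b$ with
$$q\le1+b\le(1+\varepsilon)q.$$
Take the additive summary that (b) provides for the extended vector. Let $S$ be the sum of its terms over the original indices.

Give the appended indices probability one on the chosen subset and zero elsewhere. If $S(\alpha)=S(\alpha')$, the two extended summaries agree. Omitting $\beta$ from the notation, we get
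$$\mathcal I(q,\alpha)\le(1+\varepsilon)\mathcal I(1+b,\alpha)\le(1+\varepsilon)^2\mathcal I(1+b,\alpha')\le(1+\varepsilon)^2\mathcal I(q,\alpha').$$
The same holds with $\alpha$ and $\alpha'$ exchanged. ∎

We use the Borsuk–Ulam theorem in this form: a continuous map from the unit sphere of $\mathbb R^{D+1}$ to $\mathbb R^D$ takes equal values at some antipodal pair.

**Lemma 4 (Antipodal points of a cube).** *Let $D<N$, and let $F:[-\delta,\delta]^N\to\mathbb R^D$ be continuous. There is a point $z$ with $F(z)=F(-z)$ and at least $N-D$ coordinates equal to $\pm\delta$.*

*Proof.* Consider the vectors $(p(1),\dots,p(N))$, where $p$ is a polynomial of degree at most $D$. They form a space of dimension $D+1$, and each nonzero vector in it has at least $N-D$ nonzero coordinates. On its unit sphere, the $(N-D)$th largest absolute coordinate is continuous and positive, so it is at least some $\gamma>0$.

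Multiply each unit vector by $\delta/\gamma$ and clip its coordinates to $[-\delta,\delta]$. This map is continuous and odd, and every image has at least $N-D$ coordinates equal to $\pm\delta$. Apply Borsuk–Ulam to its composition with $F$. ∎

The next lemma lets vertices of one size imitate a perturbation at a multiple of that size.

**Lemma 5 (Imitating a multiple).** *Let $M\ge15$ and $1\le k\le M$. There are probabilities $\alpha_1(\theta),\dots,\alpha_M(\theta)$, continuous on $|\theta|\le M^{-9k}$, with the following property. The function $g_\theta(y)=\prod_r(1-\alpha_r(\theta)+\alpha_r(\theta)y)$ satisfies, for $0\le y\le1$,*
$$\big|\log g_\theta(y)-\log g_0(y)-\theta(y^k-1)\big|\le M^{-M},\qquad e^{-M^{-3}}\le g_0(y)\le1.$$

*Proof.* We construct the odds $w_r=\alpha_r/(1-\alpha_r)$. For distinct $w_1,\dots,w_M$, let
$$B_r(x)=\prod_{s\ne r}\frac{x-w_s}{w_r-w_s}$$
be the Lagrange basis. Write $[x^j]$ for the coefficient of $x^j$, and consider the differential equation
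$$\frac{dw_r}{d\theta}=(-1)^{k-1}[x^{k-1}]B_r(x),\qquad w_r(0)=r^2M^{-6}.$$

We bound its right side on the box $|w_r-w_r(0)|\le M^{-7}$, where the nodes are positive and distinct. In this box,
$$M^6w_s\le(1+1/M)s^2,\qquad M^6|w_r-w_s|\ge(1-1/M)|r^2-s^2|.$$
Hence
$$|B_r(0)|\le e^2\prod_{s\ne r}\frac{s^2}{|r^2-s^2|}=\frac{2e^2(M!)^2}{(M-r)!\,(M+r)!}<15.$$
Also $B_r(x)=B_r(0)\prod_{s\ne r}(1-x/w_s)$ and $\sum_s1/w_s\le4M^6$. Therefore
$$|dw_r/d\theta|\le15(4M^6)^{k-1}\le M^{7k-6}.$$
For $|\theta|\le M^{-9k}$, each coordinate moves by at most $M^{-2k-6}<M^{-7}$. So the solution exists on this whole interval and stays in the box.

Let $\pi_l(\theta)=\sum_rw_r(\theta)^l$. For $1\le l\le M$, Lagrange interpolation gives $\sum_rw_r^{l-1}B_r(x)=x^{l-1}$. Thus $\pi_l'/l$ equals $(-1)^{k-1}$ for $l=k$, and zero for every other $l\le M$. Now expand
$$\log g_\theta(y)=\sum_r\log\frac{1+w_ry}{1+w_r}=\sum_{l\ge1}\frac{(-1)^{l-1}\pi_l(\theta)}l\,(y^l-1).$$
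The terms with $l\le M$ change by exactly $\theta(y^k-1)$. Since $0<w_r\le2M^{-4}$, the remaining terms change by at most $\sum_{l>M}(2M^{-4})^l\le M^{-M}$. Finally, $g_0(y)\ge\exp(-\sum_rw_r(0))\ge e^{-M^{-3}}$. ∎

### A.4 Lower Bound: Proof of Theorem 4

Assume $L$ exceeds a sufficiently large absolute constant. All estimates below are uniform in $R\ge2$. Set
$$M=\lceil L\rceil,\qquad K=\Big\lfloor\frac L{\log^2L}\Big\rfloor,\qquad \delta=\tfrac12M^{-9K},\qquad a=\frac1L.$$
Then $\log(1/\delta)\le10L/\log L$. In this subsection, redefine $h$ and $N$ by
$$\frac{\pi^2}h=L-\frac{11L}{\log L},\qquad N=\Big\lfloor\frac{\log(RK/2)}h\Big\rfloor.$$
Let $x_j=2e^{jh}$ for $0\le j\le N$, so that $2\le x_j\le RK$.

**Step 1: a family of instances.** For $z\in[-\delta,\delta]^N$, put $z_0=z_{N+1}=0$ and $\theta_j=z_{j+1}-z_j$ for $0\le j\le N$. Then $|\theta_j|\le2\delta$ and $\sum_j\theta_j=0$. Define
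$$u_z(t)=\sum_{j=0}^N\theta_j(e^{-x_jt}-1)=\sum_{j=1}^Nz_j\big(e^{-x_{j-1}t}-e^{-x_jt}\big).$$
Telescoping shows that
$$|u_z(t)|\le\delta\min(1,RKt).\tag{6}$$

We build one block of vertices for each $j$.

- If $x_j\le R$, take $M'$ vertices of size $x_j$, each with probability $(ah+\theta_j)/M'$. This is a valid probability because $2\delta<ah<1/2$. The logarithm of the block's Laplace transform is $(ah+\theta_j)(e^{-x_jt}-1)+O(1/M')$, uniformly in $t\ge0$. Choose $M'$ so large that these errors total at most $\varepsilon/2$.
- If $x_j>R$, put $k_j=\lceil x_j/R\rceil\le K$. Take the block of Lemma 5 with $k=k_j$ and $\theta=\theta_j$. Give its vertices the size $x_j/k_j$, which lies in $(R/2,R]\subset[1,R]$. With $y=e^{-tx_j/k_j}$ we have $y^{k_j}=e^{-x_jt}$. There are at most $1+h^{-1}\log K\le L^2$ such blocks, so their errors total at most $L^2M^{-M}\le\varepsilon/2$.

We obtain a fixed vector $\beta$ and a continuous map $z\mapsto\alpha(z)$. The corresponding sum $X_z$ satisfies
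$$\big|\log\mathbb Ee^{-tX_z}-\log G(t)-u_z(t)\big|\le\varepsilon\qquad(t\ge0),\tag{7}$$
where $G$ does not depend on $z$. Explicitly, $G(t)$ equals $e^{-aA(t)}$ times the factors $g_0$ from the second kind of block, with
$$A(t)=h\sum_{x_j\le R}(1-e^{-x_jt}).$$
The product of the factors $g_0$ lies in $[e^{-1},1]$.

**Step 2: the size of $G$.** The summand of $A$ is monotone in $x_j$ and lies in $[0,1]$. So $A(t)$ is within $h$ of $\int_2^R(1-e^{-xt})\,dx/x$. Since $\int_0^\infty|1-e^{-y}-\frac y{1+y}|\frac{dy}y$ is finite,
$$A(t)=\int_1^R\frac{xt}{1+xt}\frac{dx}x+O(1)=\log\frac{1+Rt}{1+t}+O(1).$$
Thus $G(t)$ is within absolute constant factors of $\big(\frac{1+t}{1+Rt}\big)^a$.

This has two consequences. First, $G(t)\le CR^{-a}(1+t^{-a})$, so
$$F_z(q):=\int_0^\infty e^{-qt}G(t)e^{u_z(t)}dt\le CR^{-a}q^{a-1}\qquad(q\ge1).\tag{8}$$
Second, for $t\ge t_*:=\varepsilon/(RK)$,
$$t^aG(t)\ge cR^{-a}\Big(\frac{Rt}{1+Rt}\Big)^a\ge cR^{-a}\Big(\frac\varepsilon{2K}\Big)^{1/L}\ge cR^{-a}.\tag{9}$$

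**Step 3: two indistinguishable instances.** If $D\ge N$, we may go directly to the estimate of $N$ at the end of Step 5. Otherwise take $S$ from Lemma 3 and apply Lemma 4 to $z\mapsto S(\alpha(z))$. We get a point $z$ with
$$S(\alpha(z))=S(\alpha(-z)),\qquad \|z\|_2^2\ge(N-D)\delta^2.$$
By (7) and Lemma 3, $|\log F_z(q)-\log F_{-z}(q)|\le4\varepsilon$ for $q\ge2$. With (8), this gives
$$|F_z(q)-F_{-z}(q)|\le C\varepsilon R^{-a}q^{a-1}\qquad(q\ge2).\tag{10}$$

**Step 4: a positive pairing.** Write $u=u_z$, and note that $u_{-z}=-u$. Let $(q-x)_+^{-a}$ equal $(q-x)^{-a}$ for $q>x$ and zero otherwise. Define
$$\rho(q)=\frac1{\Gamma(1-a)}\sum_{j=1}^Nz_j\Big[(q-x_{j-1})_+^{-a}-(q-x_j)_+^{-a}\Big].$$
This function is supported in $[2,\infty)$, and
$$\int_2^\infty\rho(q)e^{-qt}dq=t^{a-1}u(t).$$
Substituting $q=x_{j-1}y$ in the $j$th term gives
$$\int_2^\infty|\rho(q)|q^{a-1}dq\le CN\delta\int_1^\infty\big|(y-1)^{-a}-(y-e^h)_+^{-a}\big|\,y^{a-1}dy\le CN\delta.\tag{11}$$
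The last integral is bounded uniformly for $a\le1/2$ and $h\le1$. Indeed, each term has a bounded integral over $[1,6]$, and the integrand is $O(y^{-2})$ beyond $6$.

By (8) and (11), Fubini's theorem applies. Using $u\sinh u\ge u^2$ and (9),
$$\int_2^\infty\rho\,(F_z-F_{-z})\,dq=2\int_0^\infty t^aG(t)\,u(t)\sinh u(t)\,\frac{dt}t\ge cR^{-a}\int_{t_*}^\infty u(t)^2\frac{dt}t.$$
By (10) and (11), the left side is at most $C\varepsilon R^{-a}N\delta$. By (6), $\int_0^{t_*}u^2\,dt/t\le\delta^2\varepsilon^2$. Hence
$$\int_0^\infty u(t)^2\,\frac{dt}t\le C\varepsilon N\delta.\tag{12}$$

**Step 5: the Mellin transform.** For $\operatorname{Re}s>0$, the Mellin transform of $e^{-xt}-e^{-x't}$ is $\Gamma(s)(x^{-s}-x'^{-s})$. The identity extends analytically to $\operatorname{Re}s>-1$. Therefore
$$\int_0^\infty u(t)t^{i\omega-1}dt=\Gamma(i\omega)\,(1-e^{-i\omega h})\,2^{-i\omega}\sum_{j=1}^Nz_je^{-i\omega(j-1)h}.$$
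We have $|\Gamma(i\omega)|^2=\pi/(\omega\sinh\pi\omega)$, and $\sinh x\le xe^x$ for $x\ge0$. So for $|\omega|\le\pi/h$,
$$\big|\Gamma(i\omega)(1-e^{-i\omega h})\big|^2\ge\frac{4h^2}{\pi^2}\,\frac{\pi\omega}{\sinh\pi\omega}\ge\frac{4h^2}{\pi^2}\,e^{-\pi^2/h}.$$
Apply Plancherel's theorem in the variable $\log t$ and keep only the frequencies $|\omega|\le\pi/h$. The exponentials $e^{-i\omega jh}$ are orthogonal on this interval, so
$$\int_0^\infty u(t)^2\,\frac{dt}t\ge\frac{4h}{\pi^2}\,e^{-\pi^2/h}\|z\|_2^2\ge\frac{4h}{\pi^2}\,e^{-\pi^2/h}(N-D)\delta^2.$$
Comparison with (12) gives
$$1-\frac DN\le\frac{C\varepsilon\,e^{\pi^2/h}}{h\delta}\le CL\,e^{-L/\log L}.$$
Finally, $\log(RK/2)=\log(RL)-O(\log\log L)$, so
$$N\ge\Big(1-C\frac{\log\log L}{\log L}\Big)\frac{L\log(RL)}{\pi^2}.$$
The last two displays prove the theorem. ∎

### A.5 Equal Sizes: Proof of Proposition 3

Here $\beta_i=1$, and $g(y)=\mathbb Ey^X$ is a polynomial with nonnegative coefficients.

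**Upper bound.** Put $y_0=e^{-1/5}<0.9$. Then
$$\mathcal I=\int_0^{1/5}e^{-qt-\psi(t)}dt+\int_0^{y_0}y^{q-1}g(y)\,dy.$$
By Lemma 2, the cumulants $\kappa_1,\dots,\kappa_J$ determine the first integral to within $48\cdot2^{-J}\mathcal I$.

For the second integral, record $\log g$ at the $r$ Chebyshev roots of $[0,y_0]$. These points are positive, so the statistics are continuous and additive. The disk $|y|\le0.9$ contains an ellipse with foci $0$ and $y_0$, and $|g|\le g(0.9)$ on this disk. By Hermite's remainder formula, the interpolating polynomial approximates $g$ on $[0,y_0]$ to within $Ce^{-cr}g(0.9)$. The error in the second integral is therefore at most $Ce^{-cr}\,0.9^{q-1}g(0.9)$. On the other hand,
$$\mathcal I\ge\int_{0.9}^1y^{q-1}g(y)\,dy\ge0.1\cdot0.9^{q-1}g(0.9).$$
So some $r=O(L)$ gives an estimate of $\mathcal I$ with relative error at most $2\eta$. Dividing it by $1-2\eta$ gives an $\varepsilon$-tight envelope.

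**Lower bound.** Fix $m\ge1$, and for $\theta\in\mathbb R^m$ define
$$g_0(y)=\prod_{r=1}^m\frac{y+r/m}{1+r/m},\qquad g_\theta(y)=g_0(y)+\sum_{k=1}^m\theta_k(y^k-1).$$
At the points $y=-(l+\frac12)/m$, $0\le l\le m$, the polynomial $g_0$ alternates in sign and satisfies
$$|g_0(y)|\ge(4m)^{-m}\,l!\,(m-l)!\ge(8e)^{-m}.$$
These points have $|y|\le3/2$. Hence $g_\theta$ has the same signs there when $\|\theta\|_2=e^{-C_0m}$, for a large absolute constant $C_0$. It then has $m$ simple negative roots, which depend continuously on $\theta$. Since $g_\theta(1)=1$, it is the generating function of a Bernoulli sum whose probabilities are continuous in $\theta$.

Suppose a summary of dimension $D<m$ is $\varepsilon$-tight at all $q\ge1$. Borsuk–Ulam gives a $\theta$ on this sphere such that $\theta$ and $-\theta$ have the same summary. As $\mathcal I\le1$,
$$\Big|\int_0^1y^{q-1}(g_\theta-g_{-\theta})(y)\,dy\Big|\le\varepsilon\qquad(q=1,\dots,m+1).$$
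These integrals are the entries of $Hv$. Here $H$ is the Hilbert matrix of order $m+1$, and $v$ is the coefficient vector of $g_\theta-g_{-\theta}$, so $\|v\|_2\ge e^{-C_0m}$.

We have $H^{-1}=B^\top B$, where the rows of $B$ are the coefficient vectors of the orthonormal Legendre polynomials on $[0,1]$ of degree at most $m$. Their coefficients are at most $e^{Cm}$ in absolute value, so $\|H^{-1}\|\le e^{Cm}$. It follows that $\varepsilon\ge e^{-Cm}$. Taking $m=\lfloor cL\rfloor$ with $c$ small enough gives a contradiction. Thus $D(1,\varepsilon)\ge\lfloor cL\rfloor$. ∎

## B Forward and Backward Passes

Fix a cluster, and let $p$ be its column of $P$. Each $\Psi_\nu$ is linear in the summary, so $\Psi_\nu=\sum_i\lambda_{\nu i}$, where
$$\lambda_{\nu i}=\begin{cases}f_{p_i}(s_it_\nu),&\nu\ge1,\\[2pt] \displaystyle\sum_{r=1}^J\frac{(-1)^{r-1}c_r(p_i)(s_it_\nu)^r}{r!}-2^{-J}p_is_it_\nu,&\nu\le0.\end{cases}$$
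Define vectors $u_\nu$ and $v_\nu$ by
$$u_{\nu i}=p_ie^{\lambda_{\nu i}-s_it_\nu},\qquad v_{\nu i}=(1-p_i)e^{\lambda_{\nu i}}.$$
Since $W$ has zero diagonal, the cluster's contribution to $U$ is
$$U_\ell=\frac h{2(1-3\eta)}\sum_{\nu=\nu_0}^Nt_\nu e^{-\Psi_\nu}\,u_\nu^\top Wv_\nu.$$
With primes denoting derivatives in $p_i$,
$$\frac{\partial U_\ell}{\partial p_i}=\frac h{2(1-3\eta)}\sum_{\nu=\nu_0}^Nt_\nu e^{-\Psi_\nu}\Big[u_{\nu i}'(Wv_\nu)_i+v_{\nu i}'(Wu_\nu)_i-\lambda_{\nu i}'\,u_\nu^\top Wv_\nu\Big].$$

Evaluating all $c_r(p_i)$ and their derivatives takes $O(nJ^2)$ operations. Each of the $T$ grid points then needs $O(nJ)$ operations and two sparse matrix–vector products. Since $J=O(L)$ and $J=O(T)$, the total over $k$ clusters is $O\big(kT(\operatorname{nnz}(W)+nL)\big)$.
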